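# Order barriers for super-Halley-type methods that evaluate each derivative once in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fourth-order super-Halley method gains one order by evaluating $F''$ at a shifted point. We study how far this gain extends. We consider deterministic methods without memory that use $F$ and $F'$ at the current iterate and each of $F'',\dots,F^{(k)}$ at one freely chosen point, with error constants that depend only on bounds for the operator. In every real Banach space the maximal order lies between $\lfloor 5k/3\rfloor+1$ and $2k$. In dimension at least two it equals $4$, $6$ and $7$ for $k=2,3,4$, whereas $k=4$ gives order $8$ on the real line. If the first $r\ge k/3$ derivatives are taken at the iterate, the maximal order is exactly $2k-r+1$.

**MSC:** 65J15; 65H10; 65Y20; 41A55

**Keywords:** nonlinear equations in Banach spaces; super-Halley method; maximal order; Abel-Goncharov interpolation; Gaussian quadrature

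## 1 Introduction

Many problems of applied analysis lead to an equation

$$F(x)=0, \tag{1}$$

where $F$ maps an open subset $\Omega$ of a real Banach space $X\neq\{0\}$ into $X$. Operators with values in an isomorphic space reduce to this case.

Newton's method

$$x_{n+1}=x_n-\Gamma_nF(x_n),\qquad \Gamma_n=F'(x_n)^{-1}, \tag{2}$$

has order two. The super-Halley method [1] also uses $F''(x_n)$ and has order three. In general, the values $F(x_n),\dots,F^{(k)}(x_n)$ give order $k+1$ [2].

Kou *et al.* [3] raised the order of the super-Halley method to four by moving the point at which the second derivative is evaluated. In Banach spaces their method reads

$$x_{n+1}=x_n-\Big[I+\tfrac12K_n(I-K_n)^{-1}\Big]\Gamma_nF(x_n), \tag{3}$$

where $K_n=\Gamma_nF''(u_n)\Gamma_nF(x_n)$ and $u_n=x_n-\frac13\Gamma_nF(x_n)$. Its semilocal convergence was studied by Wang *et al.* [4] and by Zheng [5]. We ask how much can be gained when the higher derivatives may be moved as well.

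Let $1\le r<k$. A *method of type $(r,k)$* starts from $x$ and evaluates $F(x),\dots,F^{(r)}(x)$. It then evaluates each $F^{(j)}$, $r<j\le k$, once, at a point $x+z_j$. The sequence of these evaluations, the points, and the new iterate $\Phi(x,F)$ may depend in any deterministic way on $x$ and on the values already obtained. Thus (3) is of type $(1,2)$, and every method of type $(r,k)$ is also of type $(1,k)$.

For a zero $x^*$ of $F$, consider the conditions

- (C1) $F$ is $q$ times continuously Fréchet differentiable on $\Omega\supset B(x^*,1/M)$,
- (C2) $\|F'(x^*)^{-1}\|\le M$,
- (C3) $\|F^{(j)}(x)\|\le M$ for $x\in B(x^*,1/M)$ and $1\le j\le q$.

A method has *order at least $p$* if there is an integer $q\ge k$ such that, for every $M$, there are $C,\delta>0$ with

$$\|\Phi(x,F)-x^*\|\le C\|x-x^*\|^p \tag{4}$$

whenever (C1)-(C3) hold and $\|x-x^*\|\le\delta$. As in theorems of Newton-Kantorovich type, the constants depend on $F$ only through its bounds. We write $p_X(r,k)$ for the supremum of the orders of all methods of type $(r,k)$.

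The closest earlier construction concerns scalar equations and repeated values of a single derivative.

**Theorem 1** (Brent [6]) *Let $r\ge1$, $m\ge0$ and $1\le j\le r+1$. There is a method of order $r+2m+1$ for simple zeros of smooth real functions $f$ that uses one evaluation of $f,\dots,f^{(r)}$, followed by $m$ evaluations of $f^{(j)}$.*

Each moved evaluation is worth two orders here, which suggests the order $2k-r+1$ for type $(r,k)$. Systems present an additional difficulty. For example, let

$$F(y_1,y_2)=(y_1-\varepsilon,\;y_2-\theta y_1^2),\qquad x=0,\qquad x^*=(\varepsilon,\theta\varepsilon^2). \tag{5}$$

The point for $F''$ must be chosen before $\theta$ is known. Unless it is $x$ itself, it cannot lie on the line through $x$ and $x^*$ for every $\theta$.

We show that the later points can always cancel the first-order effect of this displacement, but cannot always cancel the second-order effect. This gives $p_X(r,k)=2k-r+1$ for $k\le3r$, and

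$$p_X(1,2)=4,\qquad p_X(1,3)=6,\qquad p_X(1,4)=\begin{cases}8,&\dim X=1,\\7,&\dim X\ge2.\end{cases}$$

Bounding the order by means of indistinguishable functions and Birkhoff interpolation goes back to Woźniakowski [7] and Meersman [8]. Our general upper bound $2k-r+1$ is a scalar estimate of that kind. For $k=2$ it agrees with the Kung-Traub bound, recently proved for any number of evaluations by Colbrook [9]. Bounds for systems with function and Jacobian evaluations are given in [10]. Our contributions are the construction in Banach spaces and the barrier at order seven.

Section 2 contains the lemmas, Section 3 the main theorems, and Section 4 some examples. Conclusions follow in Section 5.

## 2 Analysis of convergence

Let $\mathcal P_n$ be the space of real polynomials of degree at most $n$, normed by the largest modulus of a coefficient. We call the equation $h^{(j)}(t)=0$ a *condition of order $j$* at $t$. A *pair* consists of two conditions of consecutive orders at the same point.

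The first lemma is a form of the zero count of Atkinson and Sharma [11]. The second belongs to the theory of Gaussian formulas of Birkhoff type [12, 13]. We prove both in the form that we need.

**Lemma 1** *Let $\omega\in\mathbb R\cup\{+\infty\}$. Let $E$ be a finite set of conditions at real points $t\le\omega$, such that those with $t<\omega$ form a disjoint union of pairs.*

(I) *Suppose that $h\ne0$ has degree $n$ and satisfies $E$. If $E$ has $\nu$ conditions of order at most $n$, and $h$ has $S$ sign changes on $(-\infty,\omega)$, then $\nu+S\le n$.*

(II) *Some nonzero polynomial of degree at most $|E|$ satisfies $E$ and is nonnegative on $(-\infty,\omega)$.*

*Proof* (I) We consider only real zeros $t\le\omega$, and let $Z(f)$ count those of $f$ with multiplicity. Give a zero of multiplicity $\kappa$ the weight $2\lfloor\kappa/2\rfloor$ if $t<\omega$, and the weight $\kappa$ if $t=\omega$. Let $N_0$ be the total weight of the zeros of $h$, so that $Z(h)=N_0+S$. For $1\le j\le n$, let $N_j$ be the total weight of the zeros of $h^{(j)}$ that are not zeros of $h^{(j-1)}$.

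Between consecutive distinct zeros of $h^{(j-1)}$ there is a zero of $h^{(j)}$ of odd multiplicity. Hence

$$Z(h^{(j)})\ge Z(h^{(j-1)})-1+N_j.$$

Since $Z(h^{(n)})=0$, summation gives $S+\sum_jN_j\le n$.

The zeros counted by the $N_j$ correspond to the maximal runs of consecutive derivatives among $h,\dots,h^{(n-1)}$ that vanish at a point. The multiplicity is the length of the run. No condition in $E$ has order $n$, every condition of lower order lies in such a run, and the two members of a pair lie in the same run. Therefore $\nu\le\sum_jN_j$.

(II) Take a nonzero solution $h$ of least degree $n$, so that $n\le|E|$. By minimality, the $\nu$ conditions of order at most $n$ have no nonzero solution of degree less than $n$. Thus $\nu\ge n$, and (I) gives $S=0$. Replace $h$ by $-h$ if necessary. □

A *rule* with $m$ nodes is a functional

$$Q(h)=\sum_{j=0}^{m-1}c_jh^{(j)}(t_j),\qquad c_j,t_j\in\mathbb R.$$

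Let $\mathcal D_m$ be the set of linear functionals on $\mathcal P_{2m-1}$ that are positive on every nonzero polynomial which is nonnegative on $\mathbb R$. This set is open and convex.

**Lemma 2** (I) *For any nodes $t_0,\dots,t_{m-1}$ there is a nonzero $h\in\mathcal P_{2m}$ with $h\ge0$ on $\mathbb R$ and $h^{(j)}(t_j)=0$ for all $j$.*

(II) *If a rule with $m$ nodes belongs to $\mathcal D_m$, then all its weights are nonzero and $t_j\ne t_{j+1}$ for $0\le j<m-1$. Moreover, for $1\le s\le m$, the only $h\in\mathcal P_{2s-1}$ with*

$$h^{(i)}(t_{m-s+i})=h^{(i+1)}(t_{m-s+i})=0,\qquad 0\le i<s,$$

*is $h=0$.*

(III) *If a sequence of rules with $m$ nodes converges on $\mathcal P_{2m-1}$ to an element of $\mathcal D_m$, then its nodes and weights are bounded.*

(IV) *Every element of $\mathcal D_m$ is given by a rule with $m$ nodes.*

*Proof* (I) For $j=0,1,\dots,m-1$ in turn, impose the pair of orders $j,j+1$ at $t_j$, unless $h^{(j)}(t_j)=0$ has already been imposed. These pairs are disjoint. Apply Lemma 1(II) with $\omega=+\infty$.

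(II) Repeat this selection, skipping also the indices with $c_j=0$. If some $c_j=0$ or some $t_j=t_{j+1}$, at most $m-1$ pairs are chosen. Then $Q$ annihilates a nonzero nonnegative polynomial in $\mathcal P_{2m-2}$, which is impossible.

The $s$ displayed pairs are therefore disjoint. They contain conditions of all orders $0,\dots,s$, so a nonzero solution has degree greater than $s$. By Lemma 1(I) its degree is then at least $2s$.

(III) We may assume that all the rules lie in $\mathcal D_m$. Suppose that the nodes are unbounded. After passing to a subsequence, and reflecting the line if necessary, the largest node $\omega=t_i$ tends to $+\infty$.

Apply Lemma 1(II) to the pairs of orders $j,j+1$ at $t_j$, $j\ne i$, together with the condition $h^{(i)}(\omega)=0$. We obtain $h\in\mathcal P_{2m-1}$ with $\|h\|=1$, $Q(h)=0$ and $h\ge0$ on $(-\infty,\omega)$. A limit point of these polynomials is nonzero, nonnegative on $\mathbb R$, and annihilated by the limit functional. This is a contradiction.

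The weights are then bounded too, because they are determined from $Q(t^i)$, $0\le i<m$, by a triangular system with diagonal entries $i!$.

(IV) By (III), the elements given by rules form a relatively closed subset of $\mathcal D_m$. The partial derivatives of $Q$ with respect to $c_j$ and $t_j$ are the functionals $h^{(j)}(t_j)$ and $c_jh^{(j+1)}(t_j)$. By (II) with $s=m$, they form a basis of the dual of $\mathcal P_{2m-1}$, so the subset is also open.

It remains to show, by induction on $m$, that it is nonempty. For $m=1$ take $Q(h)=h(0)$. Now let $Q\in\mathcal D_{m-1}$ be a rule with $m-1$ nodes, and let $L(h)$ be the coefficient of $t^{2m-2}$ in $h$. The nonnegative polynomials of norm one in $\mathcal P_{2m-1}$ form a compact subset of $\mathcal P_{2m-2}$. On this set $L\ge0$, and $Q>0$ wherever $L=0$. Hence $Q+CL>0$ on it for large $C$. As $t\to\infty$, the functional $t^{1-m}h^{(m-1)}(t)$ converges on $\mathcal P_{2m-2}$ to a positive multiple of $L$. Adding a suitable multiple of it to $Q$ gives a rule in $\mathcal D_m$. □

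From now on $m=k-r$ and

$$\mu(g)=\frac1{r!}\int_0^1(1-t)^rg(t)\,dt.$$

Since $\mu\in\mathcal D_m$, it is given on $\mathcal P_{2m-1}$ by a rule. Index the nodes and weights of such a rule by $r+1,\dots,k$, and call its node vector $\tau=(\tau_{r+1},\dots,\tau_k)$ *Gaussian*. Put $\tau_j=0$ and $c_j=1/j!$ for $j\le r$. Taylor's formula gives

$$h(1)=\sum_{j=0}^kc_jh^{(j)}(\tau_j),\qquad h\in\mathcal P_{2k-r}. \tag{6}$$

Given points $z_0,\dots,z_j$, let $I_jf$ be the Abel-Goncharov interpolant of $f$. This is the unique polynomial of degree at most $j$ with $(I_jf)^{(i)}(z_i)=f^{(i)}(z_i)$ for $0\le i\le j$. Its coefficients are found successively, starting with the highest, both on $\mathbb R$ and on $X$.

We always take $z_0=\dots=z_r=0$ and write $z=(z_{r+1},\dots,z_k)$. For real variables define

$$R_n(y,z)=y^n-(I_kt^n)(y).$$

This is a homogeneous polynomial of degree $n$ in $(y,z)$, and it is zero for $n\le k$.

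**Lemma 3** *If $\tau$ is Gaussian, then $R_n(1,\tau)=0$ for $n\le2k-r$. For $1\le s\le m$, the matrix*

$$\big(\partial_{z_l}R_n(1,\tau)\big),\qquad k<n\le k+s,\quad k-s<l\le k,$$

*is invertible.*

*Proof* Put $h_n=R_n(\cdot,\tau)$. Then $h_n^{(j)}(\tau_j)=0$ for all $j$, so (6) gives the first assertion.

Differentiate the interpolation conditions with respect to $z_l$. The polynomial $g=\partial_{z_l}R_n(\cdot,\tau)\in\mathcal P_k$ satisfies $g^{(j)}(\tau_j)=0$ for $j\neq l$, and $g^{(l)}(\tau_l)=-h_n^{(l+1)}(\tau_l)$. By (6),

$$\partial_{z_l}R_n(1,\tau)=-c_lh_n^{(l+1)}(\tau_l).$$

Suppose that a combination of the rows, with coefficients $\alpha_n$, vanishes. Since $c_l\ne0$, the polynomial $h=\sum\alpha_nh_n$ satisfies $h^{(l)}(\tau_l)=h^{(l+1)}(\tau_l)=0$ for $k-s<l\le k$. Lemma 2(II) gives $h^{(k-s+1)}=0$. Each $h_n$ is monic of degree $n>k$, so all $\alpha_n$ vanish. □

Let $T$ be a bounded symmetric $n$-linear operator on $X$, and let $R$ be a homogeneous polynomial of degree $n$. When vectors are substituted for the variables, $T[R]$ denotes the result of applying $T$ to the $n$ factors of each monomial and summing. Polynomial identities may be used inside the brackets.

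**Lemma 4** (I) *If $f(y)=T[y^n]$, then $(f-I_kf)(y)=T[R_n(y,z)]$.*

(II) *Let $j<n$. Suppose that $f^{(n)}$ is bounded on a ball about $0$ and that $f^{(i)}(0)=0$ for $i<n$. If $y$ and the $z_i$ are $O(\varepsilon)$, then $(f-I_jf)(y)=O(\varepsilon^n)$.*

*Proof* (I) We may assume $n>k$. Write the scalar interpolant of $t^n$ as $\sum_ib_i(z)t^i$, and put $P(y)=\sum_iT[b_i(z)y^i]$. The scalar interpolation conditions are polynomial identities in $z$. They give, for $l\le k$ and $v\in X$,

$$P^{(l)}(z_l)v^l=\frac{n!}{(n-l)!}T[z_l^{n-l}v^l]=f^{(l)}(z_l)v^l.$$

Hence $P=I_kf$.

(II) We have $f(y)=O(\varepsilon^n)$ and $f^{(i)}(z_i)=O(\varepsilon^{n-i})$. By downward induction, the coefficient of degree $i$ of $I_jf$ is $O(\varepsilon^{n-i})$. □

For the upper bounds, fix a unit vector $e_1$ and $\phi_1\in X^*$ with $\phi_1(e_1)=1$. If $\dim X\ge2$, complete them to a biorthogonal system $e_1,e_2,\phi_1,\phi_2$. Otherwise put $e_2=0$. As in (5), for $\theta\in\{0,1\}$ let

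$$F(y)=y-\varepsilon e_1-\theta\phi_1(y)^2e_2,\qquad x^*=\varepsilon e_1+\theta\varepsilon^2e_2. \tag{7}$$

**Lemma 5** *Apply a method of type $(r,k)$ and order at least $p$ to (7) at $x=0$, and let $z_j$ be its evaluation points. Fix $n\ge2$ and $\Lambda>0$. There is a constant $C$ such that the following holds for all small $\varepsilon>0$. If $\ell\in X^*$ satisfies $\|\ell\|\le\Lambda$ and $\ell(x^*)=\varepsilon$, and $h\in\mathcal P_n$ satisfies $h^{(j)}(\ell(z_j)/\varepsilon)=0$ for $0\le j\le k$, then*

$$|h(1)|\le C\varepsilon^{p-n}\|h\|.$$

*Proof* Let $\|h\|=1$ and put

$$\widetilde F(y)=F(y)+\varepsilon^nh(\ell(y)/\varepsilon)e_1.$$

Then $\widetilde F^{(j)}(z_j)=F^{(j)}(z_j)$ for all $j$. So the method makes the same evaluations for both operators and returns the same point.

Since $h(0)=h'(0)=0$, each operator is $y-\varepsilon e_1$ plus terms of degrees $2,\dots,n$ with uniformly bounded coefficients. For small $\varepsilon$, the map $I-\widetilde F$ is therefore a $\frac12$-contraction of $\overline{B(0,2\varepsilon)}$ into itself. Let $\tilde x$ be its fixed point. Both operators satisfy (C1)-(C3) at their zeros, with a constant $M$ independent of $\varepsilon$, $\ell$ and $h$.

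Applying (4) to both gives $\|x^*-\tilde x\|=O(\varepsilon^p)$. Finally,

$$\varepsilon^n|h(1)|=\|\widetilde F(x^*)\|\le\tfrac32\|x^*-\tilde x\|.\qquad\square$$

The last lemma is the obstruction to order eight. To treat all Gaussian vectors at once, we use an absolute value $|\cdot|_3$ on $\mathbb R$ that extends the $3$-adic absolute value of $\mathbb Q$. Such an extension exists [14, Chapter XII]. It satisfies $|3|_3=1/3$ and $|x+y|_3\le\max(|x|_3,|y|_3)$, with equality when $|x|_3\ne|y|_3$.

**Lemma 6** *Let $(r,k)=(1,4)$, let $\tau=(a,b,c)$ be Gaussian, and put $\rho_n(z)=R_n(1,z)$. Then $a\ne0$, and no nonzero $\xi\in\mathbb R^3$ satisfies*

$$\rho_5'(\tau)\xi=\rho_6'(\tau)\xi=0,\qquad\rho_5''(\tau)\xi^2=0. \tag{8}$$

*Proof* For arbitrary nodes $(a,b,c)$, exactness of the interpolant on $\mathcal P_4$ gives, for $n\ge5$,

$$\rho_n=1-\binom n2a^{n-2}-\binom n3Ub^{n-3}-\binom n4Wc^{n-4},$$

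where $U=1-3a$ and $W=1-6a^2-4Ub$. Put

$$A=b-a,\qquad B=c-b,\qquad D=(A+B)^3-B^3.$$

At a Gaussian vector we have $U=6c_3$ and $W=24c_4$, so $UWB\ne0$ by Lemma 2(II). Differentiation gives

$$\rho_5'=\big(-30A(A+2B),\;20UB,\;-5W\big),\qquad \rho_6'-6c\rho_5'=60\,(D,\,-UB^2,\,0),$$

$$\rho_5''=20\begin{pmatrix}3(A+B)&-3B&-3A\\-3B&-U&U\\-3A&U&0\end{pmatrix}.$$

The solutions of the two linear equations in (8) are thus the multiples of

$$\xi=\Big(1,\;\frac{D}{UB^2},\;\frac{2A^2(2A+3B)}{BW}\Big). \tag{9}$$

For this vector, $B^4UW\rho_5''\xi^2=20H$, where

$$H=3(A+B)B^4UW-D(6B^3+D)W+4A^4B(A+3B)(2A+3B)U. \tag{10}$$

We must show that $a\ne0$ and $H\ne0$. The definition of $W$ and the equations $\rho_5=\rho_6=\rho_7=0$ read

$$\begin{aligned}
Y_4&:=1-6a^2=4Ub+W,\\
Y_5&:=(1-10a^3)/5=2Ub^2+Wc,\\
Y_6&:=(1-15a^4)/5=4Ub^3+3Wc^2,\\
Y_7&:=(1-21a^5)/35=Ub^4+Wc^3.
\end{aligned} \tag{11}$$

In the rest of this proof $|\cdot|$ means $|\cdot|_3$, and $x\equiv y$ means $|x-y|<1$. The residue field has characteristic three, so cubing is injective in it.

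*Case 1: $|a|\le1$.* Then

$$U\equiv Y_4\equiv1,\qquad Y_5\equiv a^3-1,\qquad Y_6\equiv Y_7\equiv-1.$$

If $|b|>1$, the first two equations of (11) give $|W|=|c|=|b|$. The third then gives $|Y_6|=|b|^3>1$, which is false. So $|b|\le1$. It follows that $|W|\le1$ and $|Wc^3|\le1$, and hence $|Wc^2|\le1$.

The third, first, fourth and second equations now give, in turn,

$$b\equiv-1,\qquad W\equiv-1,\qquad c\equiv-1,\qquad a\equiv1.$$

Thus $a\neq0$, $A\equiv D\equiv1$ and $B\equiv0$. By (10), $H\equiv1$.

*Case 2: $|a|>1$.* Clearly $a\neq0$. Divide $a,b,c,U$ by $a$, divide $W$ by $a^2$, and divide $Y_n$ by $a^{n-2}$. Each $Y_n$ still equals the last expression on its line of (11), and $H$ is divided by $a^8$. After this scaling,

$$a=1,\qquad |Y_5|=1,\qquad |U|,|Y_4|,|Y_6|,|Y_7|<1.$$

Suppose that $|Ub^2|\ge1$. Then $|b|>1$, and the last two equations give $|Wc^2|=3|Ub^3|$ and $|Wc^3|=|Ub^4|$. Hence $|Wc|=9|Ub^2|$, so $|Y_5|\ge9$, which is false.

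Therefore $|Ub^2|<1$. This gives successively $|Ub|<1$, $|W|<1$, $|Wc|=1$ and $|c|>1$. The last equation yields $|Ub^4|=|c|^2$, so $|b|>|c|$. Consequently

$$|A|=|B|=|b|>|A+B|,\qquad |D|=|6B^3+D|=|b|^3.$$

The middle term of (10) has absolute value $|b|^6|W|$. The first has absolute value less than $|b|^5|W|$. The third has absolute value at most

$$|b|^7|U|=|b|^3|c|^3|W|<|b|^6|W|.$$

So $H\ne0$. □

## 3 Maximal order theorems

We first construct the methods. Fix a Gaussian vector $\tau$. For $r<j<k$, Lemma 3 determines constants $\lambda_{lj}$, $j<l\le k$, by

$$\partial_yR_n(1,\tau)+\sum_{l=j+1}^k\lambda_{lj}\,\partial_{z_l}R_n(1,\tau)=0,\qquad k<n\le2k-j. \tag{12}$$

Given $x$, put $f(y)=F(x+y)$, $\Gamma=F'(x)^{-1}$ and $P_j=I_jf$. For $r\le j<k$, let $\Delta_j$ be the result of $j$ steps of

$$y\longmapsto y-\Gamma P_j(y), \tag{13}$$

started at $y=0$. Put $w_j=\Delta_j-\Delta_{j-1}$ for $r<j<k$, and choose successively

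$$z_l=\tau_l\Delta_r+\sum_{r<j<l}\lambda_{lj}w_j,\qquad l=r+1,\dots,k. \tag{14}$$

The point $z_l$ depends only on the derivatives of order less than $l$. With $p$ as in the next theorem, the new iterate is $x$ plus the result of $p-1$ steps of (13) for $j=k$, again started at $0$.

**Theorem 2** *Let $X$ be a real Banach space and $1\le r<k$. The method (12)-(14) is of type $(r,k)$ and has order at least*

$$p=\min\{2k-r+1,\;k+2r+1\},$$

*with $q=p$ in* (C1)-(C3).

*Proof* Put $\Delta=x^*-x$ and $\varepsilon=\|\Delta\|$. We take $\varepsilon$ small. All constants depend only on $M$ and on the method. By the Banach lemma, $\Gamma$ exists and is uniformly bounded.

Suppose that $z_0,\dots,z_j=O(\varepsilon)$, as is true for $j=r$. Then $P_j$ has bounded coefficients and $P_j'(0)=F'(x)$. So $I-\Gamma P_j'(y)=O(\varepsilon)$ for $y=O(\varepsilon)$, and

$$\|y-\Gamma P_j(y)-\Delta\|\le C\varepsilon\|y-\Delta\|+C\|P_j(\Delta)\|. \tag{15}$$

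The operator $I_j$ reproduces the Taylor polynomial of $f$ of degree $j$, and $f(\Delta)=0$. Hence $P_j(\Delta)=O(\varepsilon^{j+1})$ by Lemma 4(II). For $j<k$, (15) gives $\Delta_j-\Delta=O(\varepsilon^{j+1})$. By induction, all $z_j$ are $O(\varepsilon)$ and $w_j=O(\varepsilon^j)$.

For the analysis only, put $w_k=\Delta-\Delta_{k-1}=O(\varepsilon^k)$. Then

$$\Delta=\Delta_r+w_{r+1}+\dots+w_k. \tag{16}$$

Taylor's formula and Lemma 4 give

$$-P_k(\Delta)=\sum_{n=k+1}^{p-1}\frac1{n!}F^{(n)}(x)[R_n(\Delta,z)]+O(\varepsilon^p). \tag{17}$$

Insert (14) and (16), and expand $R_n$ as a polynomial in $\Delta_r,w_{r+1},\dots,w_k$. There are three kinds of terms.

(i) The coefficient of $\Delta_r^n$ is $R_n(1,\tau)$. It vanishes because $n\le2k-r$.

(ii) The coefficient of $\Delta_r^{n-1}w_j$ vanishes for $n\le2k-j$, by (12). For larger $n$ the term is $O(\varepsilon^{n-1+j})=O(\varepsilon^{2k})$.

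(iii) A term with at least two factors $w_j$ is $O(\varepsilon^{n+2r})=O(\varepsilon^{k+2r+1})$.

Since $p\le2k$, we obtain $P_k(\Delta)=O(\varepsilon^p)$. Now $p-1$ applications of (15) prove (4). □

**Theorem 3** *Let $X\ne\{0\}$ be a real Banach space, and let order be understood as in (4).*

(I) *For $1\le r<k$ we have $p_X(r,k)\le2k-r+1$, with equality if $k\le3r$. In particular, $p_X(1,2)=4$ and $p_X(1,3)=6$.*

(II) *For $k\ge2$ we have $\lfloor5k/3\rfloor+1\le p_X(1,k)\le2k$.*

(III) *If $\dim X\ge2$, then $p_X(1,4)=7$. On the real line, $p_{\mathbb R}(1,4)=8$.*

*Proof* (I) Apply a method of order at least $p$ to (7), with $\theta=0$, and put $t_j=\phi_1(z_j)/\varepsilon$. By Lemma 2(I) there is $g\in\mathcal P_{2m}$ with $g\ge0$, $\|g\|=1$ and $g^{(j-r-1)}(t_j)=0$ for $r<j\le k$.

Define $h\in\mathcal P_{2k-r+1}$ by $h^{(r+1)}=g$ and $h(0)=\dots=h^{(r)}(0)=0$. Then $\|h\|\le1$. By compactness, $h(1)=\mu(g)$ has a positive lower bound independent of the nodes. Lemma 5 with $\ell=\phi_1$ now gives $p\le2k-r+1$. For $k\le3r$ this order is attained by Theorem 2.

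(II) Use (I) with $r=1$, and Theorem 2 with $r=\lceil k/3\rceil$.

(III) Let $\dim X\ge2$. Order seven is attained by Theorem 2. Suppose that a method of type $(1,4)$ has order at least $p>7$, and apply it to (7) for both values of $\theta$. For $|\sigma|\le1$ put

$$\ell_\sigma=\phi_1+\sigma(\phi_2-\theta\varepsilon\phi_1).$$

Then $\ell_\sigma(x^*)=\varepsilon$ and $\ell_\sigma(z_j)/\varepsilon=t_j+\sigma\zeta_j$, where

$$t_j=\frac{\phi_1(z_j)}\varepsilon,\qquad\zeta_j=\frac{\phi_2(z_j)}{\varepsilon}-\theta\varepsilon t_j,\qquad j=2,3,4. \tag{18}$$

The vectors $t,\zeta\in\mathbb R^3$ depend on $\varepsilon$ and $\theta$.

*Step 1: the projected points approach a Gaussian vector.* Consider the subspace of those $g\in\mathcal P_5$ for which $g^{(j-2)}(t_j+\sigma\zeta_j)=0$, $j=2,3,4$. Apply Lemma 5 to the polynomial $h$ with $h''=g$ and $h(0)=h'(0)=0$. It shows that the restriction of $\mu$ to this subspace has norm $O(\varepsilon^{p-7})$.

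Extend this restriction to $\mathcal P_5$ with the same norm, and subtract the extension from $\mu$. The difference vanishes on the subspace, so it is a rule with nodes $t+\sigma\zeta$. These rules tend to $\mu$ as $\varepsilon\to0$.

Apply Lemma 2(III) with $\sigma=0$ and $\sigma=1$. Along a sequence $\varepsilon\to0$ we obtain, for each $\theta$, limits $t\to\tau$ and $\zeta\to\zeta^*$, with $\tau$ Gaussian. The polynomials $R_n(\cdot,t+\sigma\zeta)$ now have bounded coefficients, so Lemma 5 gives

$$\rho_n(t+\sigma\zeta)=o(\varepsilon^{7-n}),\qquad n=5,6,7,\quad|\sigma|\le1. \tag{19}$$

In the limit, $\rho_n(\tau+\sigma\zeta^*)=0$ for all these $n$ and $\sigma$. The Jacobian of $(\rho_5,\rho_6,\rho_7)$ at $\tau$ is invertible by Lemma 3. Hence $\zeta^*=0$.

*Step 2: the transverse displacement is not too small.* The values $F(0)$, $F'(0)$, $F'''$ and $F^{(4)}$ do not depend on $\theta$. So $z_2$ does not depend on $\theta$, whatever the sequence of evaluations. By (18), the two values of $\zeta_2$ differ by $\varepsilon t_2$. By Lemma 6, $t_2$ has a nonzero limit.

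After passing to a subsequence, we can therefore fix $\theta$ and $\kappa>0$ such that $\|\zeta\|\ge\kappa\varepsilon$ and $\zeta/\|\zeta\|$ converges to a unit vector $\xi$.

*Step 3: the contradiction.* By (19) and Step 2,

$$\rho_n(t+\zeta)-\rho_n(t)=o(\|\zeta\|),\qquad n=5,6,$$

$$\rho_5(t+\zeta)-2\rho_5(t)+\rho_5(t-\zeta)=o(\|\zeta\|^2).$$

Divide by $\|\zeta\|$ and $\|\zeta\|^2$, respectively. Since $t\to\tau$ and $\zeta\to0$, the limits are the equations (8). This contradicts Lemma 6, so $p_X(1,4)=7$.

Finally let $X=\mathbb R$ and $q=8$. Use (14) with $(r,k)=(1,4)$, and carry the expansion (17) up to $n=7$. By (i)-(iii), every term is $O(\varepsilon^8)$ except a multiple $\gamma\Delta_1^3w_2^2$ in $R_5$. On the line we can divide by $\Delta_1$, whose modulus is comparable to $\varepsilon$, and replace $z_4$ by

$$z_4-\frac{\gamma}{\partial_{z_4}R_5(1,\tau)}\cdot\frac{w_2^2}{\Delta_1}.$$

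The constant denominator is nonzero by Lemma 3, and if $\Delta_1=0$ then $x$ is already the zero. The correction is $O(\varepsilon^3)$. It cancels the exceptional term, and its other contributions to (17) are $O(\varepsilon^8)$. Seven final steps of (13) then give order eight, which is maximal by (I). □

## 4 Numerical examples

The examples below illustrate the theorems and are not used in the proofs.

**Example 1** For $(r,k)=(1,2)$ the Gaussian node is $1/3$, and two Newton steps for $P_2(y)=0$ from $y=0$ give exactly the method (3).

For $(r,k)=(1,3)$ the Gaussian nodes $(a,b)$ and the constant $\lambda=\lambda_{32}$ satisfy

$$60a^4-80a^3+60a^2-24a+3=0,\qquad b=\frac{1-6a^2}{4(1-3a)},\qquad\lambda=\frac{1-2b}{2(1-3a)}.$$

One solution is $a\approx0.20748$, $b\approx0.49113$, $\lambda\approx0.02350$. The resulting sixth-order method is

$$\begin{aligned}
&d=-\Gamma F(x),\qquad u=x+ad,\qquad v=x+bd-\tfrac\lambda2\Gamma F''(u)d^2,\\
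&P_3(y)=F(x)+F'(x)y+\tfrac12F''(u)y^2+\tfrac16F'''(v)(y,y,y-3ad),
\end{aligned} \tag{20}$$

followed by five steps of (13). Only $F'(x)$ has to be inverted.

**Example 2** Let $X=\mathbb R^3$, $x=0$ and

$$F(y)=\big(y_1-\varepsilon,\;\;y_2-y_1^2,\;\;y_3-y_1^4-y_1^3y_2-y_1^6\big).$$

The system is triangular, so one iteration can be computed in closed form. Each method in Table 1 finds the first two components of $x^*$ exactly. The last two rows show that the correction in $v$ is needed for order six, although $\lambda$ is small.

**Table 1** The error in the third component after one iteration (decimals rounded)

| Method | Error |
|---|---|
| Super-Halley | $\varepsilon^4+\varepsilon^5+\varepsilon^6$ |
| Method (3) | $\frac13\varepsilon^4+\frac23\varepsilon^5+\frac{22}{27}\varepsilon^6$ |
| Method (20) with $\lambda$ replaced by $0$ | $0.0089\,\varepsilon^5+0.0777\,\varepsilon^6$ |
| Method (20) | $0.0777\,\varepsilon^6$ |

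**Example 3** For $(r,k)=(1,4)$, one Gaussian vector is $\tau\approx(0.153,\,0.346,\,0.574)$. Here (9) gives $\xi\approx(1,\,2.24,\,3.21)$ and $\rho_5''(\tau)\xi^2\approx-9.1$, in agreement with Lemma 6.

## 5 Conclusions

With order understood as in (4), the method (3) makes the best possible use of its evaluations. One shifted value of $F'''$ raises the maximal order to six in every real Banach space. A further value of $F^{(4)}$ raises it to eight on the line, but only to seven in every dimension from two upwards. For general $k$, moving the evaluation points raises the order from $k+1$ to at least $\lfloor5k/3\rfloor+1$. We have not determined $p_X(r,k)$ when $k\ge5$ and $r<k/3$. The results concern order only and take no account of the cost of the higher derivatives.

## References

1. Gutiérrez, JM, Hernández, MA: An acceleration of Newton's method: super-Halley method. Appl. Math. Comput. **117**, 223-239 (2001)
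2. Traub, JF: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs (1964)
3. Kou, J, Li, Y, Wang, X: A variant of super-Halley method with accelerated fourth-order convergence. Appl. Math. Comput. **186**, 535-539 (2007)
4. Wang, X, Gu, C, Kou, J: Semilocal convergence of a multipoint fourth-order super-Halley method in Banach spaces. Numer. Algorithms **56**, 497-516 (2011)
5. Zheng, L: The convergence theorem for fourth-order super-Halley method in weaker conditions. J. Inequal. Appl. **2016**, 289 (2016)
6. Brent, RP: Some high-order zero-finding methods using almost orthogonal polynomials. J. Aust. Math. Soc. Ser. B **19**, 1-29 (1975)
7. Woźniakowski, H: Maximal order of multipoint iterations using $n$ evaluations. In: Traub, JF (ed.) Analytic Computational Complexity. Academic Press, New York (1976)
8. Meersman, R: Optimal use of information in certain iterative processes. In: Traub, JF (ed.) Analytic Computational Complexity. Academic Press, New York (1976)
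9. Colbrook, MJ: Adversarial Wronskians: a proof of the Kung-Traub conjecture. arXiv:2610.40660 (2026)
10. Castro Marín, RA: Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026)
11. Atkinson, K, Sharma, A: A partial characterization of poised Hermite-Birkhoff interpolation problems. SIAM J. Numer. Anal. **6**, 230-235 (1969)
12. Dyn, N: On the existence of Hermite-Birkhoff quadrature formulas of Gaussian type. J. Approx. Theory **31**, 22-32 (1981)
13. Bojanov, B, Nikolov, G: Comparison of Birkhoff type quadrature formulae. Math. Comput. **54**, 627-648 (1990)
14. Lang, S: Algebra, revised 3rd edn. Springer, New York (2002)
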